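# A Staircase of Efficiency Bounds with Many Weak Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The re-scaled concentration parameter $\mu^2/\sqrt K$ decides whether $K$ instruments are strong enough for consistent estimation. We ask how precise estimation can be once they are. The errors are i.i.d. with an unknown smooth density, $K$ is proportional to the sample size, and the first stage is spread over the observations. We consider designs, balanced or not, whose projection matrix has bounded absolute row sums. We derive the exact local minimax variance over all estimators when $K^{1-1/k}\ll\mu^2\ll K^{1-1/(k+1)}$ for an integer $k\ge2$ and the errors have $2k$ moments. This variance is $K/\mu^4$ times a factor that depends on $k$. Under Gaussian errors the factor is the same for all $k$. For equal-sized cells and suitable densities arbitrarily close to the Gaussian, it jumps at every one of the infinitely many thresholds. The first-stage $F$ statistic identifies $k$, and an estimator built on it comes arbitrarily close to the bound without knowledge of the density.

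JEL Classification numbers: C13, C14, C26

## 1 Introduction

Applied researchers report the first-stage $F$ statistic to show how much their instruments can reveal about a structural coefficient. With many instruments, the quantity behind this practice is the concentration parameter $\mu^2$ divided by $\sqrt K$. Chao and Swanson (2005) obtained consistent estimators when this ratio diverges, and Mikusheva and Sun (2022) showed that divergence is necessary. Huang, Wang and Yao (2023, hereafter HWY) corrected the $F$ statistic so that it measures the ratio. They took i.i.d. errors, $K$ proportional to the sample size $n$, and $\mu^2=o(K)$. Their correction requires balanced instruments or normal errors.

These results say when estimation is possible. The best achievable precision is much less well understood. The optimality theory of Hahn (2002) and Chioda and Jansson (2009) assumes Gaussian errors. For other errors, Anderson, Kunitomo and Matsushita (2010), Kolesár (2018) and Sølvsten (2020) optimize within specified classes of estimators. The last two papers, like Hansen, McDonald and Newey (2010), show that limited information maximum likelihood (LIML) can be improved. Cattaneo, Crump and Jansson (2012) adapt to an unknown error density, but keep $K$ fixed. To our knowledge, no sharp bound over all estimators has been published for non-Gaussian errors in the regime of HWY.

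In this paper we derive such a bound. We assume a smooth error density with enough moments, a first stage whose standardized values have bounded moments, and a projection matrix with bounded absolute row sums. The last condition covers judge and cell indicators with arbitrary cell sizes.

The answer has an unexpected form. The identification threshold $\mu^2\asymp K^{1/2}$ is the first of the sequence
$$K^{1/2},\quad K^{2/3},\quad K^{3/4},\quad K^{4/5},\ \dots$$
Between consecutive thresholds, the minimax variance is $K/\mu^4$ times a factor given by a convex quadratic program. The factor can rise at each threshold. Once $\mu^2\gg K^{1-1/k}$, the $k$th cumulants of the first stage are large enough to imitate part of a change in the structural coefficient, and every estimator pays for not knowing them. With equal-sized cells we exhibit densities for which all the rises occur. Under Gaussian errors none does, so Gaussian theory gives no sign of them.

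Our second goal is to attain the bound. The corrected statistic of HWY is built on $\sqrt n(F-1)$. The later thresholds are detected by $\sqrt n(F-1)^{k/2}$. This leads to a two-step procedure that reads $k$ from the $F$ statistic and then applies a correction of order $k$ to bias-corrected 2SLS. The resulting $t$ statistic is asymptotically standard normal.

The paper also contributes to the literature on higher-order orthogonality. Projection on higher derivatives of a density goes back to Bhattacharyya (1946). Waterman and Lindsay (1996), Mackey, Syrgkanis and Zadik (2018), Bonhomme, Jochmans and Weidner (2024) and Bonhomme, Jochmans, Newey and Weidner (2026) use higher-order orthogonality to reduce bias from nuisance parameters. Our estimator uses that idea. What we add is the order needed at each instrument strength, and a proof that no estimator avoids its cost in variance. The lower bound perturbs the cumulants of a Gaussian random-effects prior of the kind used by Chamberlain and Imbens (2004). That a $k$th moment becomes visible at scale $n^{-1/(2k)}$ is familiar from mixture models (Wu and Yang, 2020).

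Section 2 sets up the model. Section 3 gives the bound and describes its steps. Section 4 constructs the estimator, Section 5 works out an example, and Section 6 concludes. The proofs are in Section 7.

## 2 Model setup

We observe
$$y_i=Y_i\beta+u_i,\qquad Y_i=\Pi_i+v_i,\qquad i=1,\dots,n .$$
The vector $\Pi$ lies in the column space $\mathcal V$ of a nonrandom $n\times K$ instrument matrix of rank $K$. The error means are unrestricted, so both equations contain an intercept, and we take the instruments to be centered. Let $P$ be the projection on $\mathcal V$ and $M=I-P-\mathbf 1\mathbf 1'/n$. Then
$$\mu^2=\frac{\Pi'\Pi}{\operatorname{Var}(v_i)},\qquad F=\frac{Y'PY/K}{Y'MY/(n-K-1)} .$$
In reduced form,
$$W_i=(y_i,Y_i)'=\Pi_i\,a(\beta)+\epsilon_i,\qquad a(\beta)=(\beta,1)',$$
where the $\epsilon_i=(u_i+\beta v_i,v_i)'$ are i.i.d. with unknown density $g$. We study efficiency near a coefficient $\beta_0$ and a density $f$. Throughout, $k\ge2$ is a fixed integer.

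**Assumption 1.** $\alpha_n=K/n\to\alpha\in(0,1)$.

**Assumption 2.** The density $f$ is positive and infinitely differentiable on $\mathbb R^2$, has finite moments of order $2k$, and satisfies $\int (Df)^2/f<\infty$ for partial derivatives $D$ of every order.

**Assumption 3.** $\max_i\sum_l|P_{il}|=O(1)$.

Assumption 2 allows finite normal mixtures and Student distributions with more than $2k$ degrees of freedom. Assumption 3 holds, with bound 2, in every *cell design*, where the instruments are the indicators of a partition of the sample. It also holds when $P+\mathbf 1\mathbf 1'/n$ is block diagonal with blocks of bounded size. It excludes dense random designs, for which we prove only a lower bound (Corollary 1). A design is *balanced* if $n^{-1}\sum_i(P_{ii}-\alpha)^2\to0$. We do not assume balance unless we say so.

Fix a sequence of strengths $r_n$ and put $\delta=(r_n/n)^{1/2}$. A parameter sequence $(\beta_n,\Pi,g_n)$ with $\Pi\in\mathcal V$ is *admissible* if
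$$\beta_n\to\beta_0,\quad \sup|g_n/f-1|\to0,\quad \frac{\Pi'\Pi}{r_n}\to1,\quad \frac1n\sum_i|\Pi_i|^p=O(\delta^p)\ \text{ for all }p\in\mathbb N. \tag{1}$$
Thus $\mu^2\asymp r_n$. The last condition prevents a few observations from carrying the first stage, and it is part of all our minimax statements.

The risk of an estimator sequence, possibly randomized, relative to a benchmark variance $V_n$ is
$$\mathcal R(\hat\beta;V_n)=\lim_{\Lambda\to\infty}\ \sup_{\text{admissible}}\ \limsup_{n\to\infty}\ \mathrm E\min\{\Lambda,(\hat\beta-\beta_n)^2/V_n\}.$$
The loss is truncated because IV estimators need not have moments. We call $V_n$ the *minimax variance* if $\inf_{\hat\beta}\mathcal R(\hat\beta;V_n)=1$.

## 3 The efficiency bound and its steps

Define two derivatives on $\mathbb R^2$ by $\partial=-a(\beta_0)'\nabla$ and $\tilde\partial=-(1,0)\nabla$. In the coordinates $(u,v)$ they are minus the derivatives in $v$ and in $u$. Let
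$$\mathcal L=\{\partial,\partial^2,\dots,\partial^k,\tilde\partial,\tilde\partial\partial\},\qquad h_j=\frac{\partial^jf}{f},\qquad \tilde h_j=\frac{\tilde\partial\partial^jf}{f}.$$
The vector $h=(h_1,\dots,h_k,\tilde h_0,\tilde h_1)'$ is indexed by $\mathcal L$ and has mean zero under $f$. Its covariance matrix $G$ is positive definite. Indeed, by Fourier transformation, no nonzero constant-coefficient operator annihilates a density.

A subscript $i$ on an operator means that it acts on observation $i$. Let $\sigma$ range over nonempty sets of at most $k$ observations, each $i\in\sigma$ carrying a label $\sigma(i)\in\mathcal L$. Let $\mathbb H$ be the space of operators
$$A=\sum_\sigma A_\sigma\prod_{i\in\sigma}\sigma(i)_i ,$$
with the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$ on coefficients. Each $A$ also defines a polynomial in vectors $x_1,\dots,x_n\in\mathbb R^{\mathcal L}$:
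$$A(x)=\sum_\sigma A_\sigma\prod_{i\in\sigma}x_{i,\sigma(i)}.$$
Taking $x_i=h(\epsilon_i)$ gives $A(h)=Af^{\otimes n}/f^{\otimes n}$. Terms with different sets of observations are uncorrelated, so
$$\mathrm E_fA(h)^2=\langle A,\mathbb GA\rangle ,$$
where $\mathbb G$ acts as $G^{\otimes s}$ on the coefficients of each set of $s$ observations. We use the same notation for other positive definite matrices in place of $G$.

For a tensor $T$ of order $j$, write $T[\partial]=\sum T_{i_1\dots i_j}\partial_{i_1}\cdots\partial_{i_j}$. For $\theta=(S,T_0,\dots,T_k,c)$ put
$$U(\theta)=\sum_{i,l}S_{il}\tilde\partial_i\partial_l+\sum_iT_{0,i}\tilde\partial_i+\sum_{j=1}^kT_j[\partial]+\sum_{D\in\mathcal L}c_D\sum_iD_i . \tag{2}$$
Here $S=PSP$ is symmetric, $T_0\in\mathcal V$, each $T_j\in\mathcal V^{\otimes j}$ is symmetric, and $c\in\mathbb R^{\mathcal L}$. Call $\theta$ *feasible* if also $S\succeq0$ and $\operatorname{tr}S=n$. Define
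$$\mathcal I_{n,k}=\min_{\theta\text{ feasible}}\mathcal Q(\theta),\qquad \mathcal Q(\theta)=\frac1n\langle U(\theta),\mathbb GU(\theta)\rangle. \tag{3}$$

The first two terms of (2) form the score for $\beta$ when $\Pi$ has covariance $\delta^2S$ and mean $\delta^2T_0$. The term $T_j[\partial]$ is the score for a change in the $j$th cumulants of $\Pi$. The last term is a score for the error density.

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose that*
$$n^{1-1/k}\ll r_n\ll n^{1-1/(k+1)}. \tag{4}$$
*Then $\mathcal I_{n,k}$ is bounded away from zero and infinity, and the minimax variance is*
$$V_{n,k}=\frac{n}{r_n^2\,\mathcal I_{n,k}} .$$

Condition (4) says that $\sqrt n\delta^k\to\infty$ and $\sqrt n\delta^{k+1}\to0$. The feasible sets in (3) grow with $k$, so $\mathcal I_{n,2}\ge\mathcal I_{n,3}\ge\cdots$. The next theorem shows that these inequalities can be strict arbitrarily close to normality.

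**Theorem 2.** *Let Assumption 1 hold, and let $(u,v)$ have density proportional to*
$$\exp\{-(u^2+v^2)/2+\tau\sin(u+v+\pi/4)\}.$$

*(i) For each even $k\ge4$ there is $\tau_k>0$, depending only on $k$ and $\alpha$, such that in every design*
$$\liminf_n(\mathcal I_{n,k-1}-\mathcal I_{n,k})>0\qquad\text{for }0<|\tau|<\tau_k .$$
*In cell designs this holds for every $k\ge3$.*

*(ii) If all cells have the same size $m\ge2$, the limits $\mathcal I_k=\lim_n\mathcal I_{n,k}$ exist. For every $\tau$ outside a countable set,*
$$\mathcal I_2>\mathcal I_3>\mathcal I_4>\cdots .$$

We next compare the bound with LIML. Let $\Omega$ be the covariance matrix of $f$, $J$ its Fisher information matrix for location, and $J_u$ the Fisher information of the marginal law of $u$. Write $\|\cdot\|$ for the $L^2(f)$ norm. In balanced designs with $\sqrt n\ll r_n\ll n$, the usual variance of LIML (Bekker, 1994; Hansen, Hausman and Newey, 2008) reduces to
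$$\frac{n}{r_n^2}\cdot\frac{\alpha}{1-\alpha}\det\Omega. \tag{5}$$

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

*(i) If $v-bu$ is independent of $u$ for some constant $b$, then $\mathcal I_{n,k}=(\alpha_n^{-1}-1)\det J$ in every design. This includes Gaussian errors, for which $J=\Omega^{-1}$.*

*(ii) In balanced designs, $\mathcal I_{n,2}\to(\alpha^{-1}-1)\det J$, and*
$$\liminf_n\mathcal I_{n,k}\ \ge\ (\alpha^{-1}-1)J_u\|h_1\|^2\ \ge\ \frac{\alpha^{-1}-1}{\det\Omega}.$$
*The last inequality is strict unless $f$ is Gaussian.*

Thus, in balanced designs covered by Theorem 1, the minimax variance is strictly below (5) for every non-Gaussian $f$. On the first step it is (5) with $\Omega$ replaced by $J^{-1}$, as the fixed-$K$ theory would suggest. Beyond the first step that substitution can fail, even without Assumption 3. Let $\phi=\tilde h_0-\rho h_1$ be the residual from projecting $\tilde h_0$ on $h_1$.

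**Corollary 1.** *Let Assumptions 1 and 2 hold with $k=3$. Suppose the design is balanced, $\liminf_n n^{-1}\sum_{i,l}P_{il}^3>0$, and $\mathrm E_f[\phi h_2]\ne0$. If $n^{2/3}\ll r_n\ll n$, then*
$$\inf_{\hat\beta}\ \mathcal R\Big(\hat\beta;\ \frac n{r_n^2}\cdot\frac{\alpha}{(1-\alpha)\det J}\Big)>1 .$$

The condition on $\sum P_{il}^3$ holds in any balanced design with $\max_{i\ne l}|P_{il}|\to0$.

## 4 An efficient two-step procedure based on the $F$ statistic

The first step selects the order
$$\hat k=\left\lfloor\frac{\log n}{\log\{1/(F-1)\}}\right\rfloor .$$
The second step is computed with $k=\hat k$ and one tuning integer $d$. If any quantity below is undefined, set $\hat\beta_d=0$.

Fix a dense sequence $s_1,s_2,\dots$ in $\mathbb R^2$ whose terms are nonzero and distinct up to sign. Let
$$q(w)=(\cos s_j'w,\ \sin s_j'w)_{j\le d}.$$
Then $q(w+x)=e^{\mathsf D(x)}q(w)$ for commuting skew-symmetric matrices $\mathsf D(x)$ that are linear in $x$.

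For $A\in\mathbb H$, let $R(A)$ be the symmetric part of the matrix of coefficients of $\tilde\partial_i\partial_l$. Let $\mathcal N$ be the linear space of the operators (2) with $S=0$. Put
$$\mathcal A=\{A\in\mathbb H: A\perp\mathcal N,\ PR(A)P\succeq P\},\qquad |A|_*=\max_i\sum_{\sigma\ni i}|A_\sigma| .$$
As a set of coefficient arrays, $\mathcal A$ depends only on the design and on $k$. The second step has four parts.

**(a) Preliminary estimates.** Let $\tilde\beta=Y'P_by/Y'P_bY$, where $P_b=P-KM/\operatorname{tr}M$. Define $\hat\kappa_2,\dots,\hat\kappa_k$ by the triangular system
$$\sum_i(MY)_iY_i^j=\sum_{l=1}^j\binom jl\hat\kappa_{l+1}\sum_iM_{ii}Y_i^{j-l},\qquad j=1,\dots,k-1. \tag{6}$$
Subtract $\hat\kappa_j$ from the $j$th cumulant of the empirical law of the $Y_i$. Convert these differences, with first cumulant zero, into moments $\hat m_2,\dots,\hat m_k$. With $\mathsf D_0=\mathsf D(a(\tilde\beta))$ and $\mathsf D_1=\mathsf D((1,0)')$, set
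$$\hat\gamma=\Big(I+\sum_{j=2}^k\frac{\hat m_j}{j!}\mathsf D_0^j\Big)^{-1}\frac1n\sum_iq(W_i).$$

**(b) Transformed data.** Let $\hat C$ be the sample covariance matrix of the $q(W_i)$. Set
$$\hat\Gamma=[\mathsf D_0\hat\gamma,\dots,\mathsf D_0^k\hat\gamma,\ \mathsf D_1\hat\gamma,\ \mathsf D_1\mathsf D_0\hat\gamma],\qquad \hat G=\hat\Gamma'\hat C^{-1}\hat\Gamma,$$
$$\hat L=\hat G^{-1}\hat\Gamma'\hat C^{-1},\qquad \hat x_i=\hat L\{q(W_i)-\hat\gamma\}.$$

**(c) Weights.** Round the entries of $\hat G$ to a grid of mesh $1/d$, obtaining $G_0$. The grid has a uniformly distributed offset, drawn once. Let $A$ minimize $\langle A,\mathbb G_0^{-1}A\rangle$ over $A\in\mathcal A$ with $|A|_*\le d$. This is a convex program.

**(d) Update.** With $R=R(A)$, put
$$\hat H=Y'PRPY-\hat\kappa_2\operatorname{tr}(PRP),\qquad \hat\beta_d=\tilde\beta+A(\hat x)/\hat H .$$

**Theorem 3.** *Under the conditions of Theorem 1, for every sufficiently large $d$ and along every admissible sequence, $\Pr(\hat k=k)\to1$ and*
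$$\frac{\hat H(\hat\beta_d-\beta_n)}{\langle A,\hat{\mathbb G}^{-1}A\rangle^{1/2}}\ \xrightarrow{d}\ N(0,1).$$
*Moreover, $\lim_{d\to\infty}\mathcal R(\hat\beta_d;V_{n,k})=1$.*

**Remark 1.** The procedure uses no knowledge of $f$, $\beta_0$, $r_n$ or $k$. The value of $d$ needed to come within a given distance of the bound depends on the model. The result is asymptotic: at realistic sample sizes the later thresholds lie close together.

## 5 An illustration: paired observations

Suppose each cell contains two observations, so $\alpha=1/2$. Formula (12) below gives
$$\mathcal I_2=\|h_1\|^2\min_b\|\tilde h_0-bh_1\|^2,\qquad \mathcal I_3=\|h_1\|^2\min_{b_1,b_2}\|\tilde h_0-b_1h_1-b_2h_2\|^2 .$$

Let $u$ and $z$ be independent standard normal variables and let $v=e^{u/2}z$. Then
$$h_1=e^{-u/2}z,\qquad h_2=e^{-u}(z^2-1),\qquad \tilde h_0=u-(z^2-1)/2 .$$
It follows that $\mathcal I_2=\tfrac32\sqrt e$, $\mathcal I_3=(\tfrac32-\tfrac1{2e})\sqrt e$, and $J_u\|h_1\|^2=\det\Omega=\sqrt e$.

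| Strength | Minimax variance $\times\,r_n^2/n$ | LIML variance $\times\,r_n^2/n$ |
|---|---|---|
| $n^{1/2}\ll r_n\ll n^{2/3}$ | 0.404 | 1.649 |
| $n^{2/3}\ll r_n\ll n^{3/4}$ | 0.461 | 1.649 |
| any later step | between 0.461 and 0.607 | 1.649 |

On the first step LIML has about four times the minimax variance. The minimax factor rises by 14% at $n^{2/3}$.

## 6 Conclusion

With proportionally many instruments and non-Gaussian errors, $\mu^2/\sqrt K$ gives the rate of convergence but not the best constant. Under Assumptions 1–3, that constant depends on how many of the thresholds $K^{1-1/k}$ the concentration parameter has passed. The first-stage $F$ statistic counts them.

We have not determined the minimax variance at the thresholds themselves, at $\mu^2\asymp K$, or in dense designs. The gains over LIML also use the assumption that the errors are identically distributed. We make no claim under heteroscedasticity of unknown form.

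## 7 Proofs of main results

We first study the program (3). We then prove the lower bound in Theorem 1, followed by Theorem 3, which supplies the matching upper bound. Proposition 1, Corollary 1 and Theorem 2 come last. Constants may depend on $k$, $\alpha$, $f$ and other quantities held fixed, but never on $n$.

### 7.1 Two lemmas on the quadratic program

Let $E_j$ be the tensor of order $j$ with ones on its main diagonal and zeros elsewhere. For tensors, $|\cdot|$ is the Euclidean norm. Put $|\theta|^2=|S|^2+\sum_j|T_j|^2+n|c|^2$.

**Lemma 1.** *Under Assumptions 1 and 2, $n\mathcal Q(\theta)\asymp|U(\theta)|^2\asymp|\theta|^2$. The program (3) has a unique minimizer $\theta^*$, with $|\theta^*|\asymp\sqrt n$ and $\mathcal I_{n,k}\asymp1$. Furthermore,*
$$A^*=\mathbb GU(\theta^*)/\mathcal I_{n,k}\in\mathcal A,\qquad \langle A^*,\mathbb G^{-1}A^*\rangle=n/\mathcal I_{n,k}.$$

*Proof.* The eigenvalues of $\mathbb G$ are bounded away from zero and infinity. Group the terms of (2) by their degrees in $\partial$ and $\tilde\partial$. The groups are orthogonal in $\mathbb H$. Up to bounded multinomial factors, each has coefficients $T+c_DE_j$ with $T\in\mathcal V^{\otimes j}$.

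We have $|E_j|^2=n$ and $PE_1=0$. For $j\ge2$,
$$|P^{\otimes j}E_j|^2=\sum_{i,l}P_{il}^j\le K. \tag{7}$$
Hence $|\langle T,E_j\rangle|\le\sqrt{\alpha_n}\,|T||E_j|$, which gives the norm equivalence and uniqueness. Every feasible $S$ has $|S|\ge\sqrt n$, and $S=P/\alpha_n$ is feasible. This gives the stated orders.

Optimality gives $\langle\mathbb GU(\theta^*),U(\theta)\rangle\ge n\mathcal I_{n,k}$ for every feasible $\theta$. Since $\mathcal N$ is a linear space, $A^*\perp\mathcal N$. Taking $S=npp'$ for a unit vector $p\in\mathcal V$ gives $p'R(A^*)p\ge1$. The last identity follows from the definition of $A^*$. ∎

For a tensor $T$, let $|T|_*$ be the maximum over $i$ of the sum of $|T_{i_1\dots i_j}|$ over tuples containing $i$. We use three terms.

- A sequence of tensors, or of elements of $\mathbb H$, is *summable* if $|\cdot|_*=O(1)$.
- It is *sparse* if its entries are bounded and each index occurs in $O(1)$ nonzero entries.
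- A sequence of feasible $\theta$ is *realizable* if $\|S\|_{\rm op}$, $c$ and the entries of $T_0,T_1$ are bounded, and $T_j=P^{\otimes j}T_j^0$ with $T_j^0$ symmetric and sparse for $j\ge2$.

Deleting the entries smaller than $\eta$ in absolute value makes a summable sequence sparse. The deleted part has squared norm $O(\eta n)$.

**Lemma 2.** *Under Assumptions 1–3, for each $\eta>0$ there are a realizable $\theta$ and a summable $A\in\mathcal A$ such that $|\theta-\theta^*|\le\eta\sqrt n$ and $|A-A^*|\le\eta\sqrt n$ for all large $n$.*

*Proof.* Call a sequence *tame* if, for each $\eta>0$, it lies within $\eta\sqrt n$ of a summable sequence.

*Step 1: the tensors in $\theta^*$ are tame.* Apply projected gradient descent to $n\mathcal Q$, in the norm $|\theta|$, starting from $(P/\alpha_n,0,\dots,0)$. By Lemma 1, a small fixed step size makes the iteration a contraction, with a factor that does not depend on $n$. It therefore suffices to show that one iteration preserves tameness.

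The component $c$ stays bounded because $|\theta|=O(\sqrt n)$. The gradient step for the tensors is composed of the following operations: addition of bounded multiples of $E_j$, multiplication by $\mathbb G$, extraction and rescaling of coefficients, symmetrization, and the maps $P^{\otimes j}$. All preserve summability, the last by Assumption 3. All are Lipschitz in the Euclidean norm.

It remains to project on $\{S=PSP\succeq0,\ \operatorname{tr}S=n\}$. This projection is 1-Lipschitz, so we may consider a summable symmetric $X=PXP$. Such an $X$ has bounded operator norm. Its projection is the positive part $(X-\lambda P)_+$ for some $\lambda$ with $|\lambda|\le\|X\|_{\rm op}+1/\alpha_n$. Approximate the function $x_+$ uniformly by a polynomial on a fixed interval containing the spectrum. A fixed polynomial in a summable matrix is summable, so the projection is tame.

*Step 2: a realizable approximation.* Take summable symmetric approximations of the tensors in $\theta^*$. Project the approximation of $S^*$ on the feasible set. By Step 1 the result has bounded operator norm. Apply $P$ to the approximations of $T_0^*$ and $T_1^*$. For $j\ge2$, delete the small entries and apply $P^{\otimes j}$.

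*Step 3: exact constraints for $A$.* By Step 1, $A^*$ is tame. Take a summable $A^0$ within $\eta\sqrt n$ of it. The constraints defining $\mathcal A$ act separately on the groups of coefficients in Lemma 1, so we correct one group at a time.

Arrange the coefficients of $\partial_{i_1}\cdots\partial_{i_j}$, $j\le k$, in a symmetric tensor $X$. The constraint is $X\perp\mathcal V^{\otimes j}+\mathbb RE_j$. With $Q=\mathrm{Id}-P^{\otimes j}$, the orthogonal projection on this constraint is
$$X\mapsto QX-\frac{\langle X,QE_j\rangle}{|QE_j|^2}\,QE_j .$$
By (7), $|QE_j|^2\ge n-K$, so the map preserves summability. It fixes the corresponding tensor of $A^*$. The coefficients of $\tilde\partial_i$ are treated as in the case $j=1$.

For the coefficients of $\tilde\partial_i\partial_l$, the constraints are $\operatorname{tr}R=0$ and $PRP\succeq P$. Let $R^0=R(A^0)$. Choose a polynomial $p$ with $0\le p(x)-(1-x)_+\le\eta$ on a fixed interval containing the spectrum of $PR^0P$. Put $R^+=P\,p(PR^0P)P$, and add to the coefficient matrix
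$$R^+-\frac{\operatorname{tr}(R^0+R^+)}{n-K}(I-P).$$
This matrix is summable and enforces both constraints.

The quantity $|(P-PR^0P)_+|$ is the distance from $PR^0P$ to the set $\{X=PXP\succeq P\}$, which contains $PR(A^*)P$. Hence $|R^+|\le2\eta\sqrt n$. Since $\operatorname{tr}R(A^*)=0$, the trace in the display is $O(\eta n)$. All corrections therefore have norm $O(\eta\sqrt n)$, with a constant free of $\eta$. ∎

### 7.2 Proof of the lower bound in Theorem 1

The next lemma does not use Assumption 3.

**Lemma 3.** *Let Assumptions 1 and 2 hold, let $\delta\to0$ and $\sqrt n\delta^k\to\infty$, and let $\theta$ be realizable. Then every estimator satisfies $\mathcal R(\hat\beta;\ n/\{r_n^2\mathcal Q(\theta)\})\ge1$.*

*Proof.* *Step 1: a family of priors.* Apply the polarization identity to each nonzero entry of $T_j^0$. This gives
$$T_j^0=\sum_{l:\,j(l)=j}\vartheta_l\,b_l^{\otimes j},\qquad 2\le j\le k.$$
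There are $O(n)$ indices $l$. The $\vartheta_l$ are bounded, each $b_l$ has at most $k$ nonzero entries, all bounded, and each observation lies in the support of $O(1)$ of the $b_l$. Put $p_l=Pb_l$. Since $P$ is a contraction, for any numbers $z_l$ and any $j\le k$,
$$\Big|\sum_lz_l\,p_l^{\otimes j}\Big|^2\le\Big|\sum_lz_l\,b_l^{\otimes j}\Big|^2\le C\sum_lz_l^2. \tag{8}$$

Choose $\delta_1=o(\delta)$ with $\sqrt n\delta_1^k\to\infty$. Let $\lambda$ be the logistic density, which satisfies $|\lambda^{(j)}|\le C_j\lambda$. For $|t|\le t_0$ and $j=j(l)$, define
$$\lambda_{l,t}=\lambda+\frac{t\vartheta_l}{\sqrt n\,\delta_1^{j}}(-1)^j\lambda^{(j)} .$$
Then $\lambda_{l,t}/\lambda\to1$ uniformly. For large $n$, $\lambda_{l,t}$ is a probability density, and it has mean zero because $j\ge2$.

Choose smooth functions $\varphi_n$ with $\mathrm E_f\varphi_n=0$ and $\|\varphi_n-c'h\|\to0$, whose derivatives of orders $0,\dots,k$ are bounded by $n^{1/4}$. This is possible if the approximation is sufficiently slow. With independent $\xi\sim N(0,S)$ and $\zeta_l\sim\lambda_{l,t}$, set
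$$\beta_t=\beta_0+\frac{t}{\sqrt n\delta^2},\qquad g_t=f\Big(1+\frac{t\varphi_n}{\sqrt n}\Big),$$
$$\Pi=\delta\xi+\delta^2T_0+\frac{tT_1}{\sqrt n}+\delta_1\sum_l\zeta_lp_l .$$

We have $|\xi|^2/n\to1$ in probability, and the other three terms of $\Pi$ have norm $o_p(\delta\sqrt n)$. By (8) with $j=1$, the sums $\sum_lp_{l,i}^2$ are bounded. Rosenthal's inequality then gives $\mathrm E|\Pi_i|^p\le C_p\delta^p$ for all $p$. By Markov's inequality and a union bound over $p$, for each $\eta>0$ there are parameter sets, eventually of prior probability at least $1-\eta$, from which every selected sequence is admissible.

*Step 2: the Fisher information.* The density of the data is $\mathrm E\,\Phi_t$, where $\Phi_t=\prod_ig_t(W_i-\Pi_ia(\beta_t))$ and the expectation is over $(\xi,\zeta)$. All derivatives of $f$ are integrable by Assumption 2, and hence bounded. We may therefore differentiate and integrate by parts under the expectation.

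In this step $\partial$ is defined with $a(\beta_t)$. The derivative of $\Phi_t$ with respect to $\Pi$ in direction $p$ is $(p'\partial)\Phi_t$. Its derivative with respect to $\beta$ is $(\Pi'\tilde\partial)\Phi_t$.

Differentiating $\lambda_{l,t}$ in $t$ and integrating by parts $j(l)$ times contributes
$$n^{-1/2}\vartheta_l\,\mathrm E\Big[\frac{\lambda}{\lambda_{l,t}}(\zeta_l)\,(p_l'\partial)^{j(l)}\Phi_t\Big].$$
For the derivative through $\beta_t$ we integrate by parts once:
$$\mathrm E[(\xi'\tilde\partial)\Phi_t]=\delta\,\mathrm E[(\tilde\partial'S\partial)\Phi_t],$$
$$\mathrm E[\zeta_l(p_l'\tilde\partial)\Phi_t]=\delta_1\mathrm E[\varsigma_l(\zeta_l)(p_l'\tilde\partial)(p_l'\partial)\Phi_t].$$
Here $\varsigma_l(x)=\int_x^\infty z\lambda_{l,t}(z)\,dz/\lambda_{l,t}(x)$. It satisfies $|\varsigma_l(x)|\le C(1+|x|)$, because $\lambda_{l,t}$ has mean zero and is comparable to $\lambda$.

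It follows that the score for $t$ equals $n^{-1/2}\mathrm E[\Xi\mid W]$, where
$$\Xi=\frac{(\mathcal D+\mathcal E)g_t^{\otimes n}}{g_t^{\otimes n}}(\epsilon)+\sum_i\frac{\varphi_n(\epsilon_i)}{1+t\varphi_n(\epsilon_i)/\sqrt n}.$$
The operator $\mathcal D$ consists of the first three terms of (2), and
$$\mathcal E=\sum_l\vartheta_l\Big\{\frac{\lambda}{\lambda_{l,t}}(\zeta_l)-1\Big\}(p_l'\partial)^{j(l)}+\frac{\delta_1^2}{\delta^2}\sum_l\varsigma_l(\zeta_l)(p_l'\tilde\partial)(p_l'\partial)+\frac{t\,T_1'\tilde\partial}{\sqrt n\delta^2}.$$

The coefficients of $\mathcal E$ are independent of $\epsilon$, and (8) gives $\mathrm E|\mathcal E|^2=o(n)$. For each $D\in\mathcal L$, the function $Dg_t/g_t$ has mean zero under $g_t$ and converges in $L^2(f)$ to the corresponding entry of $h$. The summands in the last term of $\Xi$ have mean zero and are within $o(1)$ of $c'h$ in $L^2(f)$. Terms with different sets of observations are uncorrelated, so $\mathrm E\,\Xi^2=n\mathcal Q(\theta)+o(n)$.

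By Jensen's inequality, the Fisher information for $t$ is at most $\mathcal Q(\theta)+o(1)$, uniformly over $|t|\le t_0$.

*Step 3: the risk.* Give $t$ the prior density $t_0^{-1}\cos^2(\pi t/2t_0)$ on $[-t_0,t_0]$. Its Fisher information is $\pi^2/t_0^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error below by the reciprocal of the average information plus the information of the prior. Thus every estimator $\hat t$ satisfies
$$\mathrm E(\hat t-t)^2\ge\{\mathcal Q(\theta)+\pi^2/t_0^2+o(1)\}^{-1}.$$

Apply this to $\sqrt n\delta^2(\hat\beta-\beta_0)$, clipped to $[-t_0,t_0]$. If $\Lambda\ge4t_0^2\sup_n\mathcal Q(\theta)$, the truncated loss of $\hat\beta$ is at least $\mathcal Q(\theta)(\hat t-t)^2$. Restricting the prior to the sets from Step 1 costs at most $\Lambda\eta$. Let $\eta\to0$ and then $t_0\to\infty$, using $\mathcal Q(\theta)\asymp1$. ∎

By Lemmas 1 and 2, $\mathcal Q(\theta)/\mathcal I_{n,k}$ can be made arbitrarily close to one with $\theta$ realizable. Lemma 3 therefore gives $\mathcal R(\hat\beta;V_{n,k})\ge1$ for every estimator.

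### 7.3 Proof of Theorem 3

Fix $d$ and an admissible sequence. Put $\Delta=\beta_n-\tilde\beta$, $\mathsf D_n=\mathsf D(a(\beta_n))$ and $\gamma=\mathrm Eq(\epsilon_i)$.

*Step 1: preliminary estimates.* A quadratic form in independent centered errors with bounded fourth moments has variance at most a constant times the squared Euclidean norm of its matrix. Hence
$$F-1=\{1+o_p(1)\}\mu^2/K+O_p(n^{-1/2}),\qquad \Delta=O_p(n^{-1/2}\delta^{-2}),$$
where the second relation uses $\operatorname{tr}P_b=0$ and $P_b\mathbf 1=0$. By (4), $n(F-1)^k\to\infty$ and $n(F-1)^{k+1}\to0$ in probability. So $\Pr(\hat k=k)\to1$.

Let $\kappa_j$ be the cumulants of $v_i$. For every polynomial $p$,
$$\mathrm E[(v-\mathrm Ev)p(v)]=\sum_{l\ge1}\kappa_{l+1}\mathrm Ep^{(l)}(v)/l! .$$
Since $MY=M(v-\mathrm Ev)$, the equations (6) hold in expectation at the true cumulants. Each sum in (6) has variance $O(n)$, because $2k$ moments are finite and $M$ is a projection. The system has diagonal $\operatorname{tr}M\asymp n$. Thus $\hat\kappa_j-\kappa_j=O_p(n^{-1/2})$.

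The average law of the $Y_i$ is the convolution of the law of $v_i$ with the empirical law of the $\Pi_i$, and $\sum_i\Pi_i=0$. Therefore $\hat m_j=m_j+O_p(n^{-1/2})$, where $m_j=n^{-1}\sum_i\Pi_i^j$. Also,
$$\frac1n\sum_i\mathrm Eq(W_i)=\Big(I+\sum_{j=2}^k\frac{m_j}{j!}\mathsf D_n^j\Big)\gamma+O(\delta^{k+1}).$$
Replacing $\mathsf D_n$ by $\mathsf D_0$ changes the right side by $O_p(\Delta\delta^2)=O_p(n^{-1/2})$. We conclude that
$$\hat\gamma-\gamma=O_p(n^{-1/2}). \tag{9}$$

Integration by parts shows that $\hat\Gamma$ converges in probability to $\mathrm E_f[qh']$. The matrix $\hat C$ converges to $\operatorname{Var}_fq$, which is nonsingular because $f>0$. So $\hat G$ converges to the Gram matrix $G_d$ of the projection of $h$ on the centered entries of $q$.

As $d\to\infty$, these entries span a dense subspace of the centered functions in $L^2(f)$, by uniqueness of Fourier transforms. Hence $G_d\to G$. For large $d$, $\hat L$ converges to a matrix $L$ with $L(\operatorname{Var}_fq)L'=G_d^{-1}$.

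Condition on the offset of the grid. Almost surely no entry of $G_d$ lies on a rounding boundary. With probability tending to one, $G_0$ then equals a fixed matrix, so we may treat $A$ as nonrandom. By Lemma 2, $A$ exists for large $d$.

*Step 2: the mean of the estimating function.* Let $\omega_i=1+|\Pi_i|/\delta$. For each fixed $p$, condition (1) gives
$$\sum_\sigma|A_\sigma|\prod_{i\in\sigma}\omega_i^p\le|A|_*\sum_i\omega_i^{kp}=O(n). \tag{10}$$

Write $\hat x_i=\hat Le_i+\bar x_i$, where $e_i=q(W_i)-\mathrm Eq(W_i)$ and
$$\bar x_i=\hat L(e^{\Pi_i\mathsf D_n}-I)\hat\gamma+\hat Le^{\Pi_i\mathsf D_n}(\gamma-\hat\gamma).$$
We have $\mathsf D_n=\mathsf D_0+\Delta\mathsf D_1$ and $\hat L\hat\Gamma=I$. Taylor's theorem therefore gives $\bar x_i=z_i+\nu+\varrho_i$, with
$$z_i=\Big(\Pi_i,\frac{\Pi_i^2}{2!},\dots,\frac{\Pi_i^k}{k!},\ \Delta\Pi_i,\ \Delta\Pi_i^2\Big)',\qquad \nu=\hat L(\gamma-\hat\gamma).$$
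By (9), $\nu=O_p(n^{-1/2})$. Uniformly in $i$,
$$|\varrho_i|\le O_p(1)\{|\Pi_i|^{k+1}+|\Delta||\Pi_i|^3+\Delta^2\Pi_i^2+n^{-1/2}|\Pi_i|\}\le o_p(n^{-1/2})\,\omega_i^{k+1}.$$

Consider $A(\bar x)-A(z)$. In the terms with one observation, the contribution of $\nu$ is exactly zero, because $A\perp\sum_iD_i$ for each $D\in\mathcal L$. The contribution of $\varrho$ to these terms is $o_p(\sqrt n)$ by (10). Terms with several observations contribute $O_p(\sqrt n\delta)$, again by (10). Thus $A(\bar x)=A(z)+o_p(\sqrt n)$.

The product $\prod_{i\in\sigma}z_{i,\sigma(i)}$ is the coefficient of the monomial indexed by $\sigma$ in $\exp(\Pi'\partial+\Delta\Pi'\tilde\partial)$. Sorting monomials by degree and using (10), we obtain
$$A(z)=\Big\langle A,\ \sum_{j=1}^k\frac{(\Pi'\partial)^j}{j!}+\Delta\Pi'\tilde\partial+\Delta(\Pi'\tilde\partial)(\Pi'\partial)\Big\rangle+O_p(n\delta^{k+1}+n|\Delta|\delta^3+n\Delta^2\delta^2).$$
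The remainder is $o_p(\sqrt n)$. Since $\Pi\in\mathcal V$ and $A\perp\mathcal N$, only the last term in the inner product survives. Hence
$$A(\bar x)=\Delta H+o_p(\sqrt n),\qquad H=\Pi'R\Pi\ge\Pi'\Pi .$$

*Step 3: the noise.* We can also write $\bar x_i=\hat L(e^{\Pi_i\mathsf D_n}-I)\gamma+\nu$. Expand $A(\hat x)-A(\bar x)-A(\hat Le)$ as a polynomial in the entries of $\hat L$ and $\nu/\delta$, which are $O_p(1)$.

Each coefficient of this polynomial is a sum of terms indexed by $\sigma$ and a nonempty proper subset $\iota$ of its observations. Such a term is $A_\sigma$ times one entry of $e_i$ for each $i\in\iota$, times a nonrandom factor of order $\delta\omega_i$ for each $i\in\sigma\setminus\iota$. Terms with different $\iota$ are centered and uncorrelated. By the Cauchy–Schwarz inequality and (10), the variance of the coefficient is at most
$$C\sum_\iota\Big(\sum_{\sigma\supsetneq\iota}|A_\sigma|\prod_{i\in\sigma\setminus\iota}\delta\omega_i\Big)^2\le C\delta^2|A|_*\sum_\sigma|A_\sigma|\prod_{i\in\sigma}\omega_i^2=O(n\delta^2).$$

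Expanding in the entries of $\hat L$ likewise gives $A(\hat Le)=A(Le)+o_p(\sqrt n)$. Because $R$ has bounded operator norm, $\hat H=H+O_p(\sqrt n)$. Since $H\gg\sqrt n$ and $\Delta=o_p(1)$, we arrive at
$$H(\hat\beta_d-\beta_n)=A(Le)+o_p(\sqrt n). \tag{11}$$

The covariance matrix of $Le_i$ is $G_d^{-1}+o(1)+O(|\Pi_i|)$. By (10),
$$\operatorname{Var}A(Le)=\langle A,\mathbb G_d^{-1}A\rangle+o(n).$$
This is of exact order $n$, since $PRP\succeq P$ implies $|A|^2\ge K$.

Deleting the coefficients smaller than $\eta$ changes $A(Le)$ by a variable of variance $O(\eta n)$. What remains is a sum of $O(n)$ uniformly bounded variables whose dependency graph has bounded degree. Such a sum is asymptotically normal when its variance has order $n$ (Janson, 1988). Letting $\eta\to0$ and using $\hat G\to G_d$ proves the limit of the $t$ statistic.

*Step 4: the risk.* By (11) and $H\ge\Pi'\Pi$, the risk given the offset is at most
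$$\limsup_n\ \mathcal I_{n,k}\langle A,\mathbb G_d^{-1}A\rangle/n .$$
As $d\to\infty$, both $G_d$ and $G_0$ tend to $G$, uniformly in the offset. For each $\eta$, the approximation of $A^*$ in Lemma 2 satisfies $|\cdot|_*\le d$ once $d$ is large, and so it is a candidate in part (c). By Lemma 1, the displayed quantity has limit superior at most one as $d\to\infty$. Together with Section 7.2, this proves Theorems 3 and 1. ∎

### 7.4 Proof of Proposition 1

Let $B=P/\alpha_n-I$ and $U_2=(\tilde\partial-\rho\partial)'B\partial$. This operator has the form (2) with a realizable $\theta$, because $P=P^{\otimes2}E_2$. We have $\operatorname{tr}B=0$, and $\|\phi\|^2\|h_1\|^2=\det J$ by the formula for a Gram determinant.

*(i)* Put $e=v-bu$. By independence, $\phi$ is a function of $u$, each $h_j$ is a function of $e$, and $\tilde h_1-\rho h_2=\phi h_1$. Hence
$$U_2(h)=\sum_{i,l}B_{il}\,\phi(u_i)h_1(e_l).$$
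This is uncorrelated with every function of the $u_i$ alone and every function of the $e_i$ alone. It is uncorrelated with $\sum_i\phi(u_i)h_1(e_i)$ because $\operatorname{tr}B=0$. For every feasible $\theta$, therefore,
$$\langle U_2,\mathbb GU(\theta)\rangle=\operatorname{tr}(BS)\det J=n(\alpha_n^{-1}-1)\det J .$$
This does not depend on $\theta$, so $U_2$ is the minimizer and the value is as stated.

*(ii)* Let $\chi$ be the residual from projecting $\tilde h_0$ on $h_1,\dots,h_{k-1}$. Put $\kappa=\|\chi\|^2\|h_1\|^2$ and
$$X=\sum_{i\ne l}P_{il}\,\chi(\epsilon_i)h_1(\epsilon_l).$$
Then $X$ is uncorrelated with $N(h)$ for all $N\in\mathcal N$. By balance and $|S^*|=O(\sqrt n)$,
$$\mathrm E[X\,U(\theta^*)(h)]=\kappa\Big(n-\sum_iP_{ii}S^*_{ii}\Big)=\kappa n(1-\alpha)+o(n),$$
$$\mathrm EX^2=\kappa n\alpha(1-\alpha)+o(n).$$
The Cauchy–Schwarz inequality gives $\mathcal I_{n,k}\ge(\alpha^{-1}-1)\kappa-o(1)$. When $k=2$ we have $\chi=\phi$, and $U_2(h)$ differs from $X/\alpha_n$ by $o(\sqrt n)$ in $L^2$. So the bound is attained for $k=2$.

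For general $k$, we have $\mathrm E[h_j\mid u]=0$, and $\mathrm E[\tilde h_0\mid u]$ is the location score of $u$. Hence $\|\chi\|^2\ge J_u$.

Finally, let $b$ be the regression coefficient of $v$ on $u$. Integration by parts and the Cauchy–Schwarz inequality give $J_u\ge1/\operatorname{Var}(u)$ and $\|h_1\|^2\ge1/\operatorname{Var}(v-bu)$. The product of the two variances is $\det\Omega$. Equality in the first bound makes $u$ normal. Equality in the second makes $v$ given $u$ normal, with linear mean and constant variance. ∎

### 7.5 Proof of Corollary 1

Let $P_l$ be the $l$th column of $P$, and let
$$N_k=(P^{\otimes k}E_k)[\partial]=\sum_l(P_l'\partial)^k .$$
By (7), $|N_k|^2=O(n)$. By balance, $U_2(h)$ equals $\alpha_n^{-1}\sum_{i\ne l}P_{il}\phi(\epsilon_i)h_1(\epsilon_l)$ up to $o(\sqrt n)$ in $L^2$.

For $p\in\mathcal V$, the covariance of this sum with $(p'\partial)^3(h)$ is
$$3\alpha_n^{-1}\mathrm E[\phi h_2]\,\|h_1\|^2\sum_i(1-P_{ii})p_i^3 .$$
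Sum over $p=P_l$, and use balance together with $\sum_l|P_{il}|^3\le1$. This gives
$$\langle U_2,\mathbb GN_3\rangle=3(\alpha^{-1}-1)\mathrm E[\phi h_2]\,\|h_1\|^2\sum_{i,l}P_{il}^3+o(n),$$
which has exact order $n$. For a small constant $s$ of suitable sign, $U_2+sN_3$ therefore comes from a realizable $\theta$ with $\limsup_n\mathcal Q(\theta)<(\alpha^{-1}-1)\det J$. Lemma 3 completes the proof. ∎

### 7.6 Proof of Theorem 2

*(i)* Let $U_\tau$ be the minimizing operator for order $k-1$. At $\tau=0$ the entries of $h$ are distinct Hermite polynomials, so $\mathbb G(0)$ is diagonal. By the proof of Proposition 1(i), the minimizer there is $U_0=\tilde\partial'B\partial$.

The feasible set does not depend on $\tau$, and $\|\mathbb G(\tau)-\mathbb G(0)\|_{\rm op}=O(|\tau|)$. Strong convexity then gives $|U_\tau-U_0|=O(|\tau|\sqrt n)$. Neither $U_\tau$ nor $U_0$ shares a monomial with $N_k$, so both are orthogonal to $\mathbb G(0)N_k$. Therefore
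$$\langle U_\tau,\mathbb G(\tau)N_k\rangle=\tau\langle U_0,\mathbb G'(0)N_k\rangle+O(\tau^2n).$$

Let $\psi_j=e^{-1}\cos(\pi/4+j\pi/2)$. This is nonzero for every $j$, and $\psi_{j+2}=-\psi_j$. With $\varpi=u+v+\pi/4$,
$$\tilde h_0=u-\tau\cos\varpi,\qquad h_1=v-\tau\cos\varpi,\qquad \tilde h_1=\tilde h_0h_1-\tau\sin\varpi .$$
Integration by parts in $v$ gives, for $j\ge1$,
$$\mathrm E[\tilde h_0h_j]=-\tau\psi_j+O(\tau^2),\qquad \mathrm E[h_1h_j]=1\{j=1\}+O(\tau),$$
$$\mathrm E[\tilde h_1h_k]=-\tau(k\psi_{k-1}+\psi_{k+1})+O(\tau^2).$$

For $p\in\mathcal V$ it follows that
$$\langle U_0,\mathbb G'(0)(p'\partial)^k\rangle=-\psi_{k-1}\Big\{k\sum_{i\ne l}B_{il}p_i^{k-1}p_l+(k-1)\sum_iB_{ii}p_i^k\Big\}.$$
Use $Bp=(\alpha_n^{-1}-1)p$ and sum over the columns of $P$:
$$\langle U_0,\mathbb G'(0)N_k\rangle=-\psi_{k-1}\sum_{i,l}\{k(\alpha_n^{-1}-1)-B_{ii}\}P_{il}^k .$$

The factor in braces is bounded and is at least $(k-1)(\alpha_n^{-1}-1)$. Also $\sum_iP_{ii}^k\ge n\alpha_n^k$. If $k$ is even, the off-diagonal terms are nonnegative. In a cell design $P_{il}\ge-1/n$, so the negative terms total $o(1)$ for every $k\ge3$. In either case $|\langle U_\tau,\mathbb G(\tau)N_k\rangle|\ge c_0|\tau|n$ for small $\tau$ and large $n$, where $c_0>0$.

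The operator $U_\tau+sN_k$ is feasible for order $k$. Minimizing over $s$ gives
$$\mathcal I_{n,k-1}-\mathcal I_{n,k}\ge\frac{\langle U_\tau,\mathbb GN_k\rangle^2}{n\langle N_k,\mathbb GN_k\rangle}\ge c_1\tau^2$$
with $c_1>0$. All constants depend only on $k$ and $\alpha$.

*(ii)* We first compute the limit for a general $f$. By uniqueness, $\theta^*$ is invariant under all permutations of the sample that preserve the partition. An invariant vector in $\mathcal V$ is zero, so $T_0^*=T_1^*=0$.

Take the summable approximations of the other tensors from the proof of Lemma 2, and average them over these permutations. Averaging increases neither $|\cdot|_*$ nor the distance to $\theta^*$. In an invariant summable tensor, each entry whose indices meet several cells is $O(1/n)$. These entries have total squared norm $O(1)$.

Tensors in $\mathcal V^{\otimes j}$ are constant on the tuples within any one cell. Hence, up to $o(\sqrt n)$, $S^*$ and $T_j^*$ are multiples of $\sum_{\text{cells}}\mathbf 1_{\rm cell}^{\otimes j}$, with $j=2$ for $S^*$. The multiple for $S^*$ is one, because $S^*_{ii}=1$. Conversely, for $j\ge2$ these tensors lie within $O(1)$ of $\mathcal V^{\otimes j}$, and for $j=2$ within $O(1)$ of $P/\alpha_n$.

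For a single cell, define
$$X_0=\Big\{\Big(\sum_{i\le m}\tilde\partial_i\Big)\Big(\sum_{i\le m}\partial_i\Big)-\sum_{i\le m}\tilde\partial_i\partial_i\Big\}(h),\qquad X_j=\Big\{\Big(\sum_{i\le m}\partial_i\Big)^j-\sum_{i\le m}\partial_i^j\Big\}(h).$$
The optimal $c$ removes the terms with one observation. Therefore
$$\mathcal I_{n,k}\to\mathcal I_k=\frac1m\min_{b_2,\dots,b_k}\mathrm E\Big(X_0-\sum_{j=2}^kb_jX_j\Big)^2. \tag{12}$$

For the densities in the theorem, $G(\tau)$ is real analytic on $\mathbb R$. The Gram matrix of $X_2,\dots,X_k$ is nonsingular for every $\tau$, because the operators have distinct degrees and $G(\tau)$ is positive definite. Thus $\mathcal I_{k-1}-\mathcal I_k$ is a nonnegative analytic function of $\tau$. By part (i) it is not identically zero, so it has at most countably many zeros. Taking the union of these zero sets over $k\ge3$ completes the proof. ∎
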